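# On the Undecidability of Training Multiplicative Neural Networks of Unrestricted Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The Vapnik-Chervonenkis (VC) dimension of a higher-order neural network can be bounded without reference to its order. The number of training examples is therefore no reason to restrict the exponents that a learning algorithm may choose. We ask whether an algorithm can find these exponents, and show that in general it cannot.

We consider pi-sigma networks, in which one fully connected layer of linear units feeds a single monomial or product unit. For one fixed network of this kind it is undecidable whether a given set of rational examples can be fitted. This holds for exact fitting, and also for fitting to within 1/2 with only three different target values. Adding one threshold unit and one input node gives a fixed classifier of finite VC dimension that has no computable proper agnostic learner. In each case, the order needed to fit a constant number of examples exceeds every computable function of their bit length.

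We also show that two neighboring problems are decidable under standard conjectures of number theory. One is classification by a thresholded pi-sigma network, and the other is exact fitting by a sigma-pi unit.

## 1 Introduction

A multiplicative neural network has two kinds of parameters, the coefficients of its sums and the exponents of its products. The exponents are often fixed in advance, or bounded by a limit on the order. Schmitt (2000) showed that generalization does not require such a limit. He established polynomial bounds on the VC dimension and the pseudo dimension that hold when the exponents are adjustable and arbitrarily large. On this basis he suggested that higher-order networks be used with unrestricted order.

Bounds of this kind apply once a network has been fitted to the examples. They leave open a question that does not arise for networks of bounded order: *How large an order may be needed to fit a given sample, and can an algorithm tell whether any order suffices?*

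One might expect a reassuring answer. For a fixed network of bounded order, fitting a sample amounts to solving polynomial inequalities in a fixed number of real unknowns, which is decidable. The question looks particularly harmless for a pi-sigma network, which computes a product

$$\ell_1(x)^{w_1}\cdots\ell_k(x)^{w_k}$$

of powers of affine functions. The logarithm of its absolute value is linear in the exponents. No two exponents are ever multiplied, so the network offers no evident way to state a Diophantine equation.

In this article we prove that fitting is nevertheless undecidable, and that the order required has no computable bound. The networks we use are fixed, the hidden linear layer is fully connected, and all parameters are adjustable. Even the number of examples is constant. Only the numbers occurring in the examples vary. The result does not depend on demanding exact outputs, since it also holds for approximate fitting and for binary classification. Nor does it depend on declaring the exponents to be integers, since for exact fitting it extends to the product unit of Durbin and Rumelhart (1989), whose weights are unconstrained reals. To our knowledge, these are the first undecidability results for training a fixed feedforward network of standard units that has finite VC dimension.

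The proof has two parts. First, hidden units with a very large exponent $N$ are made to compute with powers of $2^{1/N}$. This lets them check products of the other exponents. Second, the examples are closed under a finite set of rescalings, chosen so that the network gains nothing from connections that the construction does not intend it to use.

Section 2 defines the networks and problems and reviews earlier work. Section 3 encodes Diophantine equations in the exponents. The undecidability results and their consequences follow in Section 4, and the two conditional decidability results in Section 5. Section 6 collects the results in a table and lists open questions.

## 2 Pi-Sigma Networks and Their Loading Problems

### 2.1 Network Terminology

The *pi-sigma network* $\mathcal P_{n,k}$ has $n$ input nodes, $k$ hidden linear units that are connected to all input nodes, and one multiplicative output node. It computes

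$$f(x)=\prod_{j=1}^k\ell_j(x)^{w_j},\tag{1}$$

where the affine functions $\ell_j:\mathbb R^n\to\mathbb R$ and the exponents $w_j$ are adjustable. The architecture is due to Ghosh and Shin (1992), and the treatment of exponents as parameters follows Schmitt (2000). Factors with $w_j=0$ are omitted. If $\ell_j(x)=0$ for some $j$ with $w_j\ne0$, then $f(x)=0$.

We consider three output units, each of which extends the previous one.

- A *monomial* has nonnegative integer exponents. Their sum is its *order*.
- A *product unit* has real exponents, subject to the condition of Schmitt (2000, Section 3.1): $w_j$ must be an integer if $\ell_j$ is negative on one of the inputs presented.
- A *real-part unit* has arbitrary real exponents and discards the imaginary part of (1), as proposed by Durbin and Rumelhart (1989). Where no factor vanishes, it computes
$$f(x)=\prod_j|\ell_j(x)|^{w_j}\cdot\cos\Big(\pi\sum_{j:\,\ell_j(x)<0}w_j\Big).$$

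The network $\mathcal B_{n,k}$ has binary output. It consists of $\mathcal P_{n,k}$ with a monomial, one further input node $\xi$, and a threshold unit, and it computes

$$(x,\xi)\mapsto\operatorname{sgn}\big(cf(x)+b\xi-t\big).$$

Here $b,c,t$ are adjustable, and $\operatorname{sgn}(z)$ is 1 for $z\ge0$ and 0 otherwise.

The following fact is obtained by the method of Macintyre and Sontag (1993).

**Proposition 1.** *The network $\mathcal B_{n,k}$ has finite VC dimension. With a monomial or a product unit, $\mathcal P_{n,k}$ has finite pseudo dimension.*

*Proof.* Let $J$ be the set of indices of nonzero exponents and $O\subseteq J$ the set of indices of odd integer exponents. Wherever it is defined, (1) agrees with a member of the family

$$f_{J,O}(x)=\prod_{j\in J}|\ell_j(x)|^{v_j}\prod_{j\in O}\operatorname{sign}\ell_j(x),\tag{2}$$

where the $v_j$ are nonzero reals and sign takes values in $\{-1,0,1\}$. The union of these finitely many families is definable in the real exponential field. This structure is o-minimal (Wilkie, 1996), and definable families of sets in an o-minimal structure have finite VC dimension (Laskowski, 1992). □

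### 2.2 Loading and Learning

A *sample* is a finite sequence of examples $(x,y)$ with rational entries.

**Definition.** *The* exact loading problem *for a network is to decide, given a sample, whether some setting of the parameters yields a function $f$ with $f(x)=y$ for all examples. The* approximate loading problem *asks the same with $|f(x)-y|<1/2$.*

The network is not part of the input. For binary outputs we consider exact loading only.

**Definition.** *A* computable proper agnostic learner *for $\mathcal B_{n,k}$ is an algorithm that halts on every sample with labels in $\{0,1\}$, outputs rational weights and nonnegative integer exponents, and has the following property. For all $\alpha,\beta>0$ there is a number $M$ such that, given $M$ independent examples from any distribution on rational examples, with probability at least $1-\beta$ the error of the output exceeds the infimum over all such parameter settings by at most $\alpha$.*

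This is the proper computable PAC model of Agarwal et al. (2020), with hypotheses represented by their parameters. It places no bound on running time or sample size.

### 2.3 Known Results on the Complexity of Loading

When the network grows with the input, loading is NP-hard (Judd, 1990; Blum and Rivest, 1992). For linear and rectified linear units it is complete for the existential theory of the reals (Abrahamsen et al., 2021), in the latter case even with full connectivity (Bertschinger et al., 2023). All these problems are decidable by the theorem of Tarski (1951). For every fixed network of rectified linear units with one output, Myrisiotis (2026) gives a polynomial-time algorithm. Loading sigmoidal networks is decidable if Schanuel's conjecture holds (Macintyre and Sontag, 1993; Macintyre and Wilkie, 1996).

The closest earlier results are two reductions from Hilbert's tenth problem. Wiklicky (1994) shows that there is no loading algorithm for all recurrent networks. Hankala et al. (2023) show the same for feedforward networks with the sine as activation function. In both works the equation is encoded in the architecture. Moreover, a single sine unit already has infinite VC dimension.

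Classes of finite VC dimension without a computable proper learner were first constructed by Agarwal et al. (2020). Sterkenburg (2022) and Delle Rose et al. (2023) strengthened the separation and characterized computable learnability. Their examples are built for the purpose by recursion-theoretic means, whereas $\mathcal B_{n,k}$ is an ordinary network.

Two ideas in Section 3 have precedents. Recovering an integer from the value at $p=1$ of a polynomial such as $(p^u-1)/(p-1)$ is a device from the study of Diophantine problems over polynomial rings (see Denef, 1978). Obtaining multiplication from the second-order term of a curved constraint is used by Miltzow and Schmiermann (2024). It matters that our base $p$ is unknown and may approach 1, for the real field with the integer powers of 2 has a decidable theory (van den Dries, 1985).

## 3 Arithmetic in the Exponents

We begin with networks in which each hidden unit has its own inputs. Let $n=3k$, and divide an input vector into $k$ *blocks* $x_j=(x_{j0},x_{j1},x_{j2})$. A *block function* has the form

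$$G(x)=\prod_{j=1}^kL_j(x)^{w_j},\qquad L_j(x)=x_{j0}+A_jx_{j1}+B_jx_{j2},$$

with real weights $A_j,B_j$ and odd, possibly negative, integers $w_j$. It is *$\eta$-small* if $|A_j|,|B_j|<\eta$ for all $j$.

The block value $(1,0,0)$ is called *neutral*, because it contributes the factor 1. When we describe an input vector, all blocks not mentioned are neutral. A point is *regular* if $x_{j0}>0$ and $|x_{j1}|,|x_{j2}|\le x_{j0}$ for all $j$. At a regular point, every $L_j$ of a $1/2$-small block function is positive.

Throughout, $H\subseteq\mathbb N$ is the halting set. A *uniform family* of samples is a sequence of samples, indexed by $e\in\mathbb N$, that can be computed from $e$ and all have the same length.

**Theorem 2.** *There are a number $k$ and a uniform family of samples $S_e$, with regular points in $\mathbb Q^{3k}$ and labels in $\{0,1\}$, such that the following holds.*

*(a) If $e\in H$, then for every $\eta>0$ there is an $\eta$-small block function $G$ with rational weights, positive exponents, and $w_1=1$ that satisfies $y<G(x)<y+1$ for all $(x,y)\in S_e$.*

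*(b) If some block function satisfies $y<G(x)<y+1$ and $L_j(x)>0$ for all $(x,y)\in S_e$ and all $j$, then $e\in H$.*

Linear equations between exponents will be easy to express, so the issue is multiplication. For $p>0$ and an integer $u\ge0$ let

$$[u]_p=1+p+\cdots+p^{u-1}.$$

This quantity is strictly increasing in $u$ and tends to $u$ as $p\to1$. Hence $[a]_p[b]_p$ approximates $[ab]_p$ when $p$ is close to 1. The network chooses $p$, and we have no control over the size of the error. We do know its sign, however.

**Lemma 3.** *For positive integers $a,b$ we have $[a]_p[b]_p\le[ab]_p$ if $p>1$, and $[a]_p[b]_p\ge[ab]_p$ if $p<1$.*

*Proof.* We have $[ab]_p=[a]_p[b]_{p^a}$, and $[b]_q$ is nondecreasing in $q>0$. Further, $p^a\ge p$ if $p>1$, and $p^a\le p$ if $p<1$. □

The next lemma compares two such products using three hidden units.

**Lemma 4.** *Let $u,v,u',v'\ge0$ be integers and $\varepsilon\in\{-1,1\}$. For a positive odd integer $N$ put $p=2^{\varepsilon/N}$, and consider the system*

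$$\begin{gathered}
1<2^{\varepsilon u}(1+A)^N<2,\qquad 1<2^{\varepsilon v}(1+B)^N<2,\\
0<2^{\varepsilon u'}(1+A')^N<1,\qquad 0<2^{\varepsilon v'}(1+B')^N<1,\\
0<2^{\varepsilon(u+v)}(1+A+B)^N(1+E)^N<1,\\
1<2^{\varepsilon(u'+v')}(1+A'+B')^N(1+E)^N<2.
\end{gathered}\tag{3}$$

*(a) If (3) has a real solution with $1+E>0$, then $[u]_p[v]_p>[u']_p[v']_p$.*

*(b) If $uv>u'v'$ and $\eta>0$, then for all sufficiently large odd $N$ the system has a rational solution with $|A|,|B|,|A'|,|B'|,|E|<\eta$.*

*Proof.* Define

$$\Psi(u,v)=p^{u+v}(p^{-u}+p^{-v}-1)=1-(p-1)^2[u]_p[v]_p.$$

(a) Take $N$th roots in (3). The first two lines give

$$1+A>p^{-u},\quad 1+B>p^{-v},\quad 1+A'<p^{-u'},\quad 1+B'<p^{-v'}.$$

Together with the last two lines this yields

$$\Psi(u,v)<p^{u+v}(1+A+B)<\frac1{1+E}<p^{u'+v'}(1+A'+B')<\Psi(u',v'),$$

and the assertion follows.

(b) Let $N\to\infty$. Then $p-1=O(1/N)$, so both values of $\Psi$ are $1-O(1/N^2)$ and their $N$th powers tend to 1. Since $uv>u'v'$, we have $0<\Psi(u,v)<\Psi(u',v')$ for large $N$. Choose a rational $E$ such that $1/(1+E)$ lies strictly between these two values, and consider

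$$(A,B,A',B')=(p^{-u}-1,\ p^{-v}-1,\ p^{-u'}-1,\ p^{-v'}-1).$$

For large $N$ the last two lines of (3) hold at this point, while the other four expressions equal 1. Slightly increasing $A,B$ and decreasing $A',B'$ gives a rational solution. The five numbers can be chosen to tend to 0 as $N$ grows. □

*Proof of Theorem 2.* By the Davis-Putnam-Robinson-Matiyasevich theorem (Matiyasevich, 1993), there is an integer polynomial $P$ such that $e\in H$ if and only if $P(e,z_1,\ldots,z_r)=0$ is solvable in nonnegative integers. Substitute $z_i=(a_i-1)/2$, clear denominators, and introduce new unknowns for the products that occur. We obtain an equivalent system in *positive odd* unknowns. It consists of a fixed list of equations $ab=d$ and one linear equation whose integer coefficients are computable from $e$.

We use block 1 for the constant 1, and one further block for each unknown, which is represented by the exponent of that block. A block with input $(z,0,0)$ contributes the factor $z^{w_j}$. Hence each of the conditions

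$$1<(3/2)^{w_1}<2,\qquad 0<2^{-w_j}<1,\qquad 1<(3/2)^{w_1}\,2^{\sum_j\kappa_jw_j}<2,$$

where the $\kappa_j$ are integers, has the form $y<G(x)<y+1$ with $x$ regular and $y\in\{0,1\}$. The first is equivalent to $w_1=1$ and the second to $w_j>0$. Given $w_1=1$, the third is equivalent to $\sum_j\kappa_jw_j=0$, so it can express any linear equation with integer coefficients. We include the first condition, the second for every block, and the third for the linear equation of the system.

For every equation $ab=d$ we include two copies of (3), with

$$(\varepsilon,u,v,u',v')=(1,\,a,\,b,\,d-1,\,1)\quad\text{and}\quad(-1,\,d+1,\,1,\,a,\,b).$$

Each copy gets three new blocks, which carry the weights $(A,B)$, $(A',B')$, and $E$. Two linear equations make their exponents equal, and $N$ is the common value. The block inputs $(1,1,0)$, $(1,0,1)$, and $(1,1,1)$ produce the $N$th powers in (3). The powers of 2 are produced by block 1 and the blocks of $a,b,d$. Thus each copy of (3) is expressed by six examples with regular points. This completes the definition of $S_e$. Neither its length nor $k$ depends on $e$.

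If $e\in H$, take a solution of the system. In every copy of (3) we have $uv=u'v'+1$, so Lemma 4(b) supplies the remaining exponents and weights. Unused weights are set to 0. This proves (a).

Under the assumption of (b), all exponents are positive and the linear equations hold. Consider an equation $ab=d$. By Lemmas 3 and 4(a), its two copies of (3) give numbers $p>1$ and $q<1$ with

$$[ab]_p\ge[a]_p[b]_p>[d-1]_p,\qquad[d+1]_q>[a]_q[b]_q\ge[ab]_q.$$

Hence $d-1<ab<d+1$. The exponents therefore solve the system, and $e\in H$. □

## 4 Undecidable Loading Problems

We now pass to fully connected networks. In Section 4.1 exact target values force the network to compute a block function. Inequalities cannot do this, and Section 4.2 develops a substitute. Section 4.3 treats binary outputs, and Section 4.4 derives the consequences for learning.

### 4.1 Exact Loading

**Theorem 5.** *There is a number $k$ such that the exact loading problem for $\mathcal P_{3k,k}$ is undecidable, even for samples of a fixed length. This holds whether the output node is a monomial, a product unit, or a real-part unit.*

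In particular, no algorithm decides whether given rational data can be interpolated by a product of powers of $k$ real affine functions. We first show how examples can impose both the block structure and the integrality of the exponents.

**Lemma 6.** *For every $k$ there is a sample with the following properties. Every block function with positive exponents fits it exactly. Every function of $\mathcal P_{3k,k}$ with a real-part unit that fits it exactly is a block function.*

*Proof.* For $s\in\{-1,0,1\}^k$ let $x(s)$ be the point with blocks $(s_j,0,0)$, and give it the target $s_1\cdots s_k$. Further, give the target 0 to every point of $\{0,\ldots,k\}^{3k}$ that has a block $(0,0,0)$. The first property is clear.

Suppose that $f$ fits this sample, and discard the hidden units with exponent 0. For $s\in\{-1,1\}^k$ we have $f(x(s))\ne0$, so the remaining $\ell_j$ and the cosine factor are nonzero at $x(s)$. Assume that two of these $2^k$ points give the same vector of signs of the $\ell_j$. Then so does their midpoint, and $f$ is nonzero there. But the midpoint has target 0. Hence there are $2^k$ different sign vectors. It follows that no unit was discarded, that every sign vector occurs, and that the cosine factor is nonzero for each of them. Thus $f$ vanishes exactly where the polynomial $\ell_1\cdots\ell_k$ does.

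This polynomial has degree at most $k$. Within the subspace $x_j=0$ it vanishes on a grid with $k+1$ values in each coordinate, and hence on the whole subspace. One of its factors therefore vanishes on this subspace, which makes it a nonzero linear form in block $j$ alone. Different blocks give different factors, so we may number the units such that this factor is $\ell_j$.

Now $\prod_j|\ell_j(x(s))|^{w_j}$ is the same for all $s\in\{-1,1\}^k$. At the point $x(s)$ where all $\ell_j$ are positive it equals $f$, so it is 1. Changing the sign of $s_j$ at that point gives $\cos(\pi w_j)=-1$. Hence $w_j$ is an odd integer. Finally, dividing each $\ell_j$ by its value on the neutral block leaves $f$ unchanged, because $f(x(1,\ldots,1))=1$. □

*Proof of Theorem 5.* We turn the inequalities of Theorem 2(b) into equations. For each $(x,y)\in S_e$ they require $L_j(x)^{w_j}>0$ for all $j$, $G(x)<y+1$, and, if $y=1$, also $G(x)>1$. Each left-hand side $Z$ is the value of $G$ at a rational point.

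For every such inequality add four blocks, with examples $2^w=2$ that force their exponents to be 1. Call the weights $A_j$ of these blocks $T,T',U,V$. The block inputs $(0,1,0)$ and $(1,\pm1,0)$ provide the factors $T$ and $1\pm T$, and likewise for the other three blocks. Add examples expressing $TU=1$ and $T'U=1$, which can be solved for $U$ exactly when $T=T'\ne0$. Then replace

$$\begin{aligned}
Z>0\quad&\text{by}\quad ZTT'=1,\\
Z>1\quad&\text{by}\quad Z(1+T)(1-T')=1,\\
Z<y+1\quad&\text{by}\quad ZV=y+1\ \text{ and }\ (1+T)(1-T')V=1.
\end{aligned}$$

The first replacement is solvable in the new weights if and only if $Z>0$. These replacements thus ensure $G(x)>0$. For positive $Z$, each of the other two is solvable if and only if the inequality it replaces holds.

Let $k$ be the resulting number of blocks, and append the sample of Lemma 6. If $e\in H$, then by Theorem 2(a) a block function with positive exponents fits all examples, and each of the three output units can compute it. Conversely, if the network fits all examples with any of the three units, it computes a block function by Lemma 6. Theorem 2(b) then gives $e\in H$. □

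### 4.2 Approximate Loading

**Theorem 7.** *There is a number $k$ such that the approximate loading problem for $\mathcal P_{3k,k}$, with a monomial or a product unit, is undecidable. This holds even for samples of a fixed length with targets in $\{-1/2,1/2,3/2\}$.*

The difficulty is that strict inequalities cannot force a weight to be zero, and an unwanted weight, however small, may be amplified by a huge exponent. We proceed in three steps. Lemma 8 makes the samples insensitive to a constant factor. Lemma 9 forces the unwanted weights to be small. Lemma 10 shows that small unwanted weights are of no use to the network, whatever the exponents are.

**Lemma 8.** *There are an even number $k\ge6$, a partition of the blocks into pairs of* twins*, and a uniform family of samples $S'_e$, with regular points and labels in $\{0,1\}$, such that the following holds.*

*(a) Theorem 2(a) holds for $S'_e$, with exponents that are equal on twins.*

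*(b) If $c$ is real, $G$ is a $1/2$-small block function, and $y<cG(x)<y+1$ for all $(x,y)\in S'_e$, then $e\in H$.*

*Proof.* Add one block, and replace every example of $S_e$ by two copies in which the new block is $(1,-1,0)$ and $(1,1,0)$. Add two more examples with these values of the new block, all other blocks neutral, and labels 0 and 1, respectively. Then give every block a new twin that is neutral in all examples. Further neutral pairs may be added to ensure $k\ge6$.

For (a), give the new block exponent 1, a sufficiently small rational weight $A>0$, and $B=0$. Each new twin gets zero weights and the exponent of its partner.

For (b), let $A$ and $w$ belong to the new block and put $h_\pm=c(1\pm A)^w$. The two extra examples give $0<h_-<1<h_+$. Let $G_0$ be the product of the factors of $G$ that belong to the original blocks. For $(x,y)\in S_e$ all $L_j(x)$ are positive, and so

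$$y<h_-G_0(x)<G_0(x)<h_+G_0(x)<y+1.$$

Theorem 2(b) applies to $G_0$. □

We call a function *$\delta$-aligned* if it has the form

$$f(x)=c\prod_{j=1}^k\big(x_{j0}+r_j(x)\big)^{w_j},$$

where $c\ne0$, the $w_j$ are odd integers, and $r_j$ is an affine function not involving $x_{j0}$ whose coefficients, including the constant term, have absolute value at most $\delta$. The *block part* of $f$ is obtained by deleting from every $r_j$ the constant term and all terms outside block $j$. It is $c$ times a block function.

**Lemma 9.** *Let $n=3k$, $0<\delta<1$, $R>0$, and*

$$\rho=\frac{\delta\min\{1,R\}}{n(nk+1)^n}.$$

*For a block $i$ and $\tau\in\{1,\ldots,nk\}$, let $z^\pm(i,\tau)$ be the point whose coordinate $x_{i0}$ is $\pm\rho$ and whose other coordinates are $R\tau,R\tau^2,\ldots,R\tau^{n-1}$ in order. Let $f$ be a constant multiple of a function computed by $\mathcal P_{n,k}$ with a product unit. If $f(z^+(i,\tau))>0>f(z^-(i,\tau))$ for all $i$ and $\tau$, then $f$ is $\delta$-aligned.*

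*Proof.* Fix $i$. For every $\tau$, some hidden unit with an odd integer exponent has opposite signs at the two points $z^\pm(i,\tau)$. Hence one unit $\ell$ does so for at least $n$ values of $\tau$. Write

$$\ell(z^\pm(i,\tau))=Q(\tau)\pm\rho\alpha,$$

where $\alpha$ is the weight of $x_{i0}$ and $Q$ is a polynomial of degree less than $n$. At those $n$ values we have $|Q(\tau)|<\rho|\alpha|$, and in particular $\alpha\ne0$.

A Lagrange basis polynomial for $n$ distinct integers in $[1,nk]$ has coefficients of absolute value at most $(nk+1)^{n-1}$. Thus the coefficients of $Q$ are bounded by $\delta\min\{1,R\}|\alpha|$. These coefficients are the constant term of $\ell$ and $R$ times its other weights. So $\ell/\alpha$ has the required form for block $i$. Since $\delta<1$, different blocks yield different units, and all $k$ units are accounted for. □

For $\lambda\in\mathbb R^k$ let $\lambda\cdot x$ be the point with blocks $\lambda_jx_j$. For $\varepsilon\in\{-1,1\}$ let $\Lambda_\varepsilon$ be the set of all $\lambda\in\{\pm2,\pm1/2\}^k$ such that $|\lambda_i\lambda_j|=1$ for twins $i,j$ and $\prod_j\operatorname{sign}\lambda_j=\varepsilon$. A block function whose exponents are equal on twins satisfies

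$$G(\lambda\cdot x)=\varepsilon G(x)\qquad\text{for all }\lambda\in\Lambda_\varepsilon.\tag{4}$$

The following lemma makes no such assumption on the exponents, and its $\delta$ does not depend on them.

**Lemma 10.** *Let $k\ge6$ be even. From a finite set $X$ of regular rational points one can compute a rational $\delta\in(0,1/4]$ such that every $\delta$-aligned function $f$ and its block part $g$ satisfy*

$$\min_{\lambda\in\Lambda_\varepsilon}\varepsilon f(\lambda\cdot x)\ \le\ g(x)\ \le\ \max_{\lambda\in\Lambda_\varepsilon}\varepsilon f(\lambda\cdot x)$$

*for all $x\in X$ and $\varepsilon\in\{-1,1\}$.*

*Proof.* Fix $x$ and $\varepsilon$, write $g=c\prod_jL_j^{w_j}$, and set $\lambda_0=1$. At $\lambda\cdot x$ the $j$th affine factor of $f$ has the value $\lambda_jL_j(x)(1+u_j)$, where

$$u_j=\sum_{0\le i\le k,\ i\ne j}\beta_{ji}\frac{\lambda_i}{\lambda_j}.$$

Here $\beta_{j0}L_j(x)$ is the constant term of $r_j$, and for $i\ge1$ the number $\beta_{ji}L_j(x)$ is the contribution of block $i$ to $r_j(x)$. Since $L_j(x)\ge x_{j0}/2$, we have $|\beta_{j0}|\le2\delta/x_{j0}$ and $|\beta_{ji}|\le6\delta x_{i0}/x_{j0}$. We choose $\delta$ such that, for all $x\in X$, these bounds are at most

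$$\gamma=\frac1{16k^34^k}.$$

Then $|u_j|\le4k\gamma\le1/2$, and $\varepsilon f(\lambda\cdot x)=g(x)\exp D(\lambda)$ with

$$D(\lambda)=\sum_jw_j\ln|\lambda_j|+\sum_jw_j\ln(1+u_j).$$

It suffices to show that $\min D\le0\le\max D$ on $\Lambda_\varepsilon$. We compare $D$ with its linearization

$$D_1(\lambda)=\sum_jw_j\ln|\lambda_j|+\sum_jw_ju_j,\qquad\text{and put}\qquad M=\max_{\Lambda_\varepsilon}|D_1|.$$

**Claim.** *The mean of $D_1$ over $\Lambda_\varepsilon$ is 0, and $|w_j\beta_{ji}|\le M$ for all $j$ and $i\ne j$.*

Write $\lambda_j=s_j\mu_j$ with $s_j=\pm1$ and $\mu_j>0$. Under the uniform distribution on $\Lambda_\varepsilon$, the vectors $s$ and $\mu$ are independent. A product of the $s_j$ over a nonempty proper subset of the indices has mean 0, as one sees by changing one sign inside the subset and one outside. Since $k>4$, the functions $1$, $s_j$, and $s_is_j$ for $i<j$ are therefore orthonormal. Each $\ln\mu_j$ has mean 0 as well, so $D_1$ has mean 0.

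By orthonormality, for every fixed $\mu$ the coefficients of $s_j$ and $s_is_j$ in $D_1$ are at most $M$ in absolute value. These coefficients are

$$\frac{w_j\beta_{j0}}{\mu_j}\qquad\text{and}\qquad w_j\beta_{ji}\frac{\mu_i}{\mu_j}+w_i\beta_{ij}\frac{\mu_j}{\mu_i}.$$

Taking $\mu_j=1/2$ in the first gives $|w_j\beta_{j0}|\le M$. In the second, assume by symmetry that $|w_j\beta_{ji}|\ge|w_i\beta_{ij}|$. Take $\mu_i=2$ and $\mu_j=1/2$, which is possible whether or not $i$ and $j$ are twins. This gives $(4-1/4)|w_j\beta_{ji}|\le M$ and proves the claim.

As $|\Lambda_\varepsilon|\le4^k$, the first part of the claim implies

$$\max D_1\ge M/4^k\qquad\text{and}\qquad\min D_1\le-M/4^k.$$

The second part gives $|w_ju_j|\le4kM$. Using $|\ln(1+u)-u|\le u^2$ for $|u|\le1/2$, we get

$$|D-D_1|\le\sum_j|w_j|u_j^2\le k\cdot4kM\cdot4k\gamma=M/4^k.$$

Hence $\min D\le0\le\max D$. □

*Proof of Theorem 7.* Take $S'_e$ from Lemma 8 and compute $\delta$ for its points by Lemma 10. Take the points $z^\pm(i,\tau)$ of Lemma 9 with $R=(nk)^{-n}$. All their coordinates lie in $[-1/2,1/2]$. The sample consists of the examples

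$$\big(z^\pm(i,\tau),\ \pm1/2\big)\qquad\text{and}\qquad\big(\lambda\cdot x,\ y+1/2\big)\quad\text{for }(x,y)\in S'_e,\ \lambda\in\Lambda_1.$$

Its length does not depend on $e$.

If $e\in H$, take $G$ from Lemma 8(a). By (4) it fits the examples of the second kind to within less than $1/2$. Choose $\eta$ so small that

$$|L_j(z)-z_{j0}|\le|z_{j0}|/2\quad\text{for all }j\text{ and all }z=z^\pm(i,\tau).\tag{5}$$

Then $0<\pm G(z^\pm(i,\tau))<1$, so $G$ fits the examples of the first kind too.

Conversely, suppose that a function $f$ of the network fits the sample to within less than $1/2$. By Lemma 9 it is $\delta$-aligned. By Lemma 10 its block part satisfies $y<g(x)<y+1$ for all $(x,y)\in S'_e$. Since $\delta\le1/4$, Lemma 8(b) gives $e\in H$. □

### 4.3 Networks with Binary Output

**Theorem 11.** *There is a number $k$ such that the loading problem for $\mathcal B_{3k,k}$ is undecidable. More precisely, there is a uniform family of samples with the following properties. If $e\in H$, the sample is classified correctly by a setting of rational parameters for which no example lies on the decision boundary. If $e\notin H$, every setting of the parameters misclassifies some example.*

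The additional input node lets us state inequalities about the output of the monomial. What remains to be handled is the unknown threshold $t$.

*Proof.* We write "$F(x)\ge y$" for the example with input $(x,y)$ and label 1, and "$F(x)<y$" for the same input with label 0. Take $k$, $S'_e$, and $\delta$ as in the previous proof. This time use Lemma 9 with

$$\rho=\frac{\delta}{n(nk+1)^n},\qquad R=4/\rho.$$

Let $h=1/(4k+4)$ and $\theta=h^2/10$. Let $x(s,\varepsilon)$ be the point with $(s,0,0)$ in block 1 and $(\varepsilon s,0,0)$ in its twin. The sample consists of three groups of examples.

1. For $(x,y)\in S'_e$: $\ y\le F(\lambda\cdot x)<y+1$ for $\lambda\in\Lambda_1$, and $-y-1\le F(\lambda\cdot x)<-y$ for $\lambda\in\Lambda_{-1}$.
2. For all $i$ and $\tau$: $\ F(z^+(i,\tau))\ge1/2$ and $F(z^-(i,\tau))<-1/2$.
3. For $\varepsilon=\pm1$ and $s=0,h,2h,\ldots,1/2$: $\ \varepsilon s^2-\theta\le F(x(s,\varepsilon))<\varepsilon s^2+\theta$.

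Suppose that $e\in H$. Take $G$ from Lemma 8(a), with $\eta$ small enough for (5), and let the network compute $\operatorname{sgn}(G(x)-\xi)$. We check that $F=G$ satisfies all inequalities strictly. For group 1 this follows from (4). At $z^\pm(i,\tau)$ we have $\pm L_i\ge\rho/2$, and $L_j\ge R/2\ge1$ for $j\ne i$. Block $i$ and its twin have the same exponent and $\rho R/4=1$, so $\pm G\ge1$ there. Finally, $G(x(s,\varepsilon))=\varepsilon s^2$ because $w_1=1$.

Conversely, suppose that the network classifies the sample correctly. Group 1 contains a positive example with input $(x,y)$ and a negative one with input $(x,y+1)$, so $b<0$. After dividing by $-b$, the network computes $\operatorname{sgn}(f(x)-t-\xi)$, where $f$ is a constant multiple of a function (1) with nonnegative integer exponents. Hence $F=f-t$ satisfies all the inequalities listed.

**Claim.** $|t|<1/2$.

Assume that $T=|t|\ge1/2$. Let $\varepsilon$ be the sign of $t$, and put $\varphi(s)=\varepsilon f(x(s,\varepsilon))$ and $q(s)=T+s^2$. By group 3 we have $|\varphi-q|\le\theta$ at the grid points $0,h,\ldots,1/2$, so $\varphi$ is positive there. As a multiple of a product of powers of $k$ affine functions, $\varphi$ has at most $k$ distinct zeros. Hence one of the $k+1$ intervals $[2ih,(2i+2)h]$, $0\le i\le k$, contains no zero. On this interval $\ln\varphi$ is concave, because the exponents are nonnegative. Its midpoint $s$ therefore satisfies $\varphi(s-h)\varphi(s+h)\le\varphi(s)^2$.

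On the other hand, $2s^2\le1/2\le T$ gives

$$q(s-h)q(s+h)-q(s)^2=h^2(2T-2s^2+h^2)\ge h^2T.$$

Since $q\le2T$ on $[0,1/2]$, it follows that

$$\varphi(s-h)\varphi(s+h)-\varphi(s)^2\ge h^2T-8T\theta>0.$$

This contradiction proves the claim.

By the claim and group 2, $f(z^+(i,\tau))>0>f(z^-(i,\tau))$. Thus $f$ is $\delta$-aligned by Lemma 9. Let $g$ be its block part and $(x,y)\in S'_e$. Lemma 10, applied to group 1 with $\varepsilon=1$ and with $\varepsilon=-1$, gives

$$y+t\le g(x)<y+1+t\qquad\text{and}\qquad y-t<g(x)\le y+1-t.$$

Adding these yields $y<g(x)<y+1$, and Lemma 8(b) shows that $e\in H$. □

### 4.4 Consequences for Order and Learning

We can now answer the question of how large the order has to be.

**Corollary 12.** *Consider any of the problems in Theorems 5, 7, and 11, with a monomial as multiplicative unit. There is a number $m$ for which no computable function $\Phi$ has the following property: every loadable sample with $m$ examples and bit length $l$ can be loaded with order at most $\Phi(l)$.*

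*Proof.* For fixed exponents, loadability is an existential sentence about the real field, and so it is decidable (Tarski, 1951). Given $\Phi$, one could try all exponent vectors of order at most $\Phi(l)$, contrary to the respective theorem. □

The same argument shows that these three problems are recursively enumerable. They are therefore equivalent to the halting problem.

The next proof uses a standard passage from learning to fitting (see Sterkenburg, 2022; Delle Rose et al., 2023).

**Corollary 13.** *The network $\mathcal B_{3k,k}$ of Theorem 11 has finite VC dimension but no computable proper agnostic learner.*

*Proof.* The first part is Proposition 1. Assume that a learner exists. Let $m$ be the length of the samples in Theorem 11, and let $M$ be the number of examples that the learner needs for $\alpha=1/(2m)$ and $\beta=1/2$. This is a constant.

Given $e$, run the learner on all $m^M$ sequences of $M$ examples from the sample for $e$. Test in rational arithmetic whether one of the outputs classifies the whole sample correctly. If $e\notin H$, none does. If $e\in H$, the optimal error under the uniform distribution on the sample is 0. Some output then has error at most $1/(2m)$, so it makes no mistake. This would decide $H$. □

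If a consistent setting of rational parameters is promised to exist, exhaustive search finds one. By Theorem 11, the running time of such a search has no computable bound.

Finally, it does not help to use a smooth loss and ask only for an approximate optimum.

**Corollary 14.** *Replace the threshold unit of the network in Theorem 11 by a standard sigmoidal unit. No algorithm computes, from a sample, the infimum of the sum of squared errors to within $1/10$.*

*Proof.* If $e\in H$, scaling up $b,c,t$ drives the error to 0. If $e\notin H$, every setting of the parameters errs by at least $1/2$ on some example, so the infimum is at least $1/4$. □

## 5 Conditionally Decidable Loading Problems

The results above are unconditional. This section shows, under standard conjectures, that two features of our networks cannot simply be dropped.

### 5.1 Thresholded Pi-Sigma Networks

Macintyre and Wilkie (1996) proved that Schanuel's conjecture implies the decidability of the theory of the real exponential field. It follows that, under this conjecture, Theorem 11 needs the additional input node.

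**Proposition 15.** *Assume Schanuel's conjecture. With $b$ fixed to 0, the loading problem for $\mathcal B_{n,k}$ is decidable, even if $n$ and $k$ are part of the input.*

*Proof.* By scaling we may assume $c\in\{-1,0,1\}$. We claim that a sample can be loaded if and only if some function $cf_{J,O}-t$, with $f_{J,O}$ as in (2) and real $v_j>0$, is positive on the positive examples and negative on the negative ones. This condition is a sentence about the real exponential field.

If the sample can be loaded, decreasing $t$ slightly makes all inequalities strict, and the condition holds. Conversely, suppose that it holds. For a large odd $N$ choose positive integers $w_j$, for $j\in J$, such that $|w_j-Nv_j|\le1$ and $w_j$ is odd exactly when $j\in O$. Replacing $v_j$ by $w_j/N$ preserves the strict inequalities. Since $z\mapsto z^N$ is strictly increasing, $c\prod_{j\in J}\ell_j^{w_j}-t^N$ has the required signs. □

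### 5.2 Single Higher-Order Units

A *sigma-pi unit*, or higher-order unit, multiplies first and sums afterwards. It computes an affine combination of $k$ monomials in the input variables. Its exact loading problem is that of sparse polynomial interpolation at prescribed points, whose decidability in one variable was studied by Borodin and Tiwari (1991).

We use the following case of the generalized abc conjecture of Browkin and Brzeziński (1994). For every $r\ge3$ there is a constant $C_r$ such that integers $z_1,\ldots,z_r$ with greatest common divisor 1, sum 0, and no vanishing nonempty proper subsum satisfy

$$\max_i|z_i|\le C_r\Big(\prod_{p\mid z_1\cdots z_r}p\Big)^{2r-4},\tag{6}$$

where the product is over primes.

**Proposition 16.** *Assume (6). For every fixed $k$, the exact loading problem for a sigma-pi unit with $k$ monomials of unrestricted order is decidable.*

*Proof.* Let $w$ be the vector of all exponents. Let $U(w)$ be the matrix whose columns list the values of the $k$ monomials and of the constant 1 on the sample. The sample can be loaded with $w$ if and only if appending the column of targets to $U(w)$ does not increase the rank. This is a Boolean combination of statements that certain minors vanish, each minor being a sum of at most $(k+2)!$ terms. We express these statements in Presburger arithmetic, which is decidable.

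Let $S$ be the set of primes that divide a numerator or denominator of a nonzero entry of the sample. Whether a term of a minor is zero depends only on which exponents are zero. The sign of a nonzero term depends on their parities. Its absolute value is $\prod_{p\in S}p^{a_p(w)}$, where the $a_p$ are affine functions with computable integer coefficients. Thus Presburger arithmetic can express that a given tuple of terms is a nonzero rational multiple of a given tuple of nonzero integers.

A minor vanishes if and only if its nonzero terms can be partitioned into minimal vanishing subsums. A subsum of this kind with two terms is proportional to $(1,-1)$. One with $r\ge3$ terms is proportional to an integer tuple to which (6) applies and whose prime factors lie in $S$. Only the finitely many constants $C_r$ with $r\le(k+2)!$ occur, and integer bounds for them can be built into the algorithm. Hence all candidate tuples can be listed, and the vanishing of the minor becomes a finite disjunction of Presburger formulas. □

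## 6 Summary and Conclusions

We have asked whether networks of unrestricted order, which are known to generalize from few examples, can be trained. For pi-sigma networks of a certain fixed size the answer is no. Table 1 lists the results.

| Network | Multiplicative unit | Problem | Status | Reference |
|---|---|---|---|---|
| pi-sigma | monomial, product, real-part | exact loading | undecidable | Theorem 5 |
| pi-sigma | monomial, product | approximate loading | undecidable | Theorem 7 |
| pi-sigma, threshold output, one more input | monomial | loading | undecidable | Theorem 11 |
| the same | monomial | proper agnostic learning | no algorithm | Corollary 13 |
| the same, sigmoidal output | monomial | estimating the least squared error | no algorithm | Corollary 14 |
| pi-sigma, threshold output | monomial | loading | decidable under Schanuel's conjecture | Proposition 15 |
| sigma-pi | monomials | exact loading | decidable under (6) | Proposition 16 |

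Table 1: Each negative result holds for one fixed network with all parameters adjustable.

A limit on the order thus plays two different roles. It can be removed from bounds on the sample complexity, but it cannot in general be removed from a training algorithm, nor replaced by a limit computed from the data. These are worst-case statements, and they do not concern the performance of heuristics on typical data.

Several questions remain. Our value of $k$ comes from a Diophantine representation of the halting set, and we have not tried to make it small. The number of input nodes is $3k$. Is one input node enough? That is, is it decidable whether given points lie on the graph of a polynomial with at most $k$ distinct zeros, all of them real?

We do not know whether Theorem 7 extends to the real-part unit, or whether the results persist when the hidden linear units are replaced by sigmoidal ones. Corollary 13 concerns proper learners only, and says nothing about algorithms that may output hypotheses from a larger class. Finally, it would be desirable to remove the conjectures from Section 5.
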